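\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm,mathtools}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{observation}{Observation}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\esep}{\mathsf{e}_{\mathrm{sep}}}
\newcommand{\eP}{\mathsf{e}_{\mathrm{P}}}
\newcommand{\Nsep}{N_{\mathrm{sep}}}
\newcommand{\NP}{N_{\mathrm{P}}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Minimax Fidelity Estimation for Generic\\Target States at Every Shot Budget}
\author{Claude}
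\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cha and Lee expressed the smallest worst-case variance of an unbiased, non-adaptive, local-Pauli fidelity estimator as a semidefinite program of exponential size. We determine its value for generic targets and then remove all three restrictions on the estimator. For all but an exponentially small fraction of $n$-qubit targets, the value is $(5/4)^n$ up to an exponentially small relative error, and arbitrary separable measurements lower it by at most a factor $\bigO(n\log n)$. At every shot budget, the minimax error over all adaptive, biased and nonlinear protocols with separable measurements equals, up to a factor polynomial in $n$, the value of a convex program with $n+1$ variables that does not depend on the target. Uniformly random Pauli measurements attain this error up to the same kind of factor. We evaluate the copy complexity at moderate and at very high precision. In particular, error $1/n$ costs $n^{(1+o(1))\log_3 n}$ copies, even if the qubits of each copy may be measured adaptively.
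\end{abstract}

\section{Introduction}
Direct fidelity estimation asks how well the overlap of an unknown state with a known pure target can be inferred from local measurements \cite{flammia2011,dasilva2011}. Classical shadows give one unbiased estimator for this task \cite{huang2020}. Since local Pauli measurements are overcomplete, there are many others, and one can optimize the post-processing \cite{caprotti2026} as well as the sampling law \cite{oasis}. Cha and Lee \cite{chalee} carried out the joint optimization exactly. Their main theorem writes the minimax one-shot variance $\Gamma^\star(O)$ of a target projector $O$ in spectral form, which leads to a semidefinite program (SDP) with more than $6^n$ variables. The method is aimed at generic targets and was tested on Haar-random states of up to six qubits.

That theorem does not say how large $\Gamma^\star(O)$ is. It also certifies optimality only among unbiased linear estimators with non-adaptive Pauli settings. An experimenter could accept some bias, process the data nonlinearly, or choose the basis of each qubit after seeing the outcomes on other qubits. We address both questions for generic targets.

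The closest earlier result is due to Cao and Bai \cite{caobai}. For Haar-typical targets and fidelity thresholds with a fixed normalized gap $g$, they show that tolerant certification takes $\Theta(n^r)$ copies. They determine the integer $r$ exactly and show that, for qubits, $r=\log_3(1/g)-\frac12\log_3\log_3(1/g)+\bigO(1)$. Their gap stays bounded away from zero as $n$ grows, and their model excludes feedback within a copy. Such feedback gives an exponential advantage for the certification of some targets \cite{gupta2026}. Our bounds are uniform in the precision and allow this feedback.

Other protocols for typical targets estimate a proxy that brackets the fidelity \cite{hps,sun2025,cls2026}, which suffices for certification but does not give arbitrary additive precision. Chen and Zhang \cite{chenzhang} bound estimator fluctuations when the local bases are Haar random. For worst-case targets, Acharya \emph{et al.} \cite{acharya2026} proved a Pauli-shadow variance bound that is sublinear in the dimension, and a smaller exponent is reported in \cite{senge2026}.

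We obtain three results, each valid outside a set of targets of Haar measure $e^{-\Omega(n)}$. First, $\Gamma^\star(O)=(1+\bigO(0.92^n))(5/4)^n$, and ordinary Pauli shadows attain this value. Every unbiased one-shot estimator with separable measurements has worst-case variance $\Omega((5/4)^n/(n\log n))$ (Theorem~\ref{thm:value}). Second, for every number of shots, one target-independent program in $n+1$ variables gives the minimax error over all separable protocols up to polynomial factors (Theorem~\ref{thm:budget}). Third, let $m$ be the least integer with $3^m\sqrt m\ge1/\eps$. For $\exp(-n^{1/3})\le\eps\le1/4$, error $\eps$ costs $\binom nm(16/9)^m$ copies up to a fixed polynomial in $n$, and the formula persists with a controlled correction down to $\eps=e^{-cn}$. For $\eps\le(3/4)^n$, the cost is $(5/4)^n/\eps^2$ up to a factor $\bigO(n\log n)$ (Theorem~\ref{thm:copies}).

Several ingredients come from earlier work. The binomial map $K$ below is the Z-channel that Flammia and O'Donnell use for Pauli error estimation \cite{flammia2021}. A fixed-degree version of our simpler program $r_n^0$, and the use of its dual to build hard pairs of states, appear in \cite{caobai}, together with the link to the Blaschke-factor estimates of Szehr and Zarouf \cite{szehr2021}. Duality between linear estimators and two-point lower bounds is a known principle \cite{polyanskiy2019,seshadri2024}. Iterating a matrix Khintchine inequality goes back to Haagerup and Pisier \cite{haagerup1993}.

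\section{Measurement model and kernel estimators}
Let $d=2^n$, $O=|\psi\rangle\langle\psi|$, $O_0=O-I/d$ and $F(\rho)=\tr(\rho O)$. Throughout,
\[
V=(5/4)^n,\qquad L=n\log n,
\]
$n$ exceeds an absolute constant, and $c,C$ are positive absolute constants that may change from line to line. A statement holds \emph{for almost all targets} if it holds outside a set of $\psi$ of Haar measure at most $e^{-cn}$. This set never depends on the shot budget or the precision. The operator, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\tr}$.

For a product unit vector $x=x_1\otimes\cdots\otimes x_n$, put $P_x=|x\rangle\langle x|$. A setting $u\in\{X,Y,Z\}^n$ has a product eigenbasis $\X_u$, and $\X$ is the union of these $3^n$ bases. The estimators of \cite{chalee} draw $u$ from a law $q$, observe $x\in\X_u$ and return $\alpha_x/q(u)$, where $\sum_x\alpha_xP_x=O$. Their smallest worst-case variance is shown there to be
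\begin{equation}
\Gamma^\star(O)=\inf_{q,\alpha}\min_{t\in\R}\bigl\{\lambda_{\max}(\M_{q,\alpha}-2tO)+t^2\bigr\},
\label{eq:chalee}
\end{equation}
with $\M_{q,\alpha}=\sum_u\sum_{x\in\X_u}\alpha_x^2P_x/q(u)$.

We use a much larger class. A finite-outcome POVM is \emph{separable} if each effect is a nonnegative combination of product projectors $P_x$. This covers adaptive single-qubit measurements and, more generally, local operations and classical communication among the qubits of one copy. A \emph{separable protocol} measures $N$ copies of $\rho$ in turn. Each POVM is separable and may depend on the target, on a random seed and on all earlier outcomes. The output $\widehat F$ is any function of the record. Define
\[
\esep(N)=\inf_{\text{protocols}}\ \sup_\rho\ \bigl(\E_\rho(\widehat F-F(\rho))^2\bigr)^{1/2}.
\]
Let $\eP(N)\ge\esep(N)$ be the same infimum over protocols that use independent uniform Pauli settings and average a one-shot output. Let $\Gamma_{\mathrm{sep}}(O)\le\Gamma^\star(O)$ be the infimum of the worst-case variance over unbiased separable protocols with $N=1$.

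A \emph{kernel} is a real function $h$ on $\{0,1\}^n$ whose value $h_j$ depends only on the Hamming weight $j$. A \emph{profile} is a real function $a$ on Pauli strings $E\in\{I,X,Y,Z\}^{\otimes n}$ whose value $a_w$ depends only on the weight $w=|E|$. Both spaces have dimension $n+1$. Inner products and $\ell_p$ norms refer to counting measure on strings. Thus, with $D_w=\binom nw3^w$,
\[
\|h\|_2^2=\sum_j\binom njh_j^2,\qquad \|a\|_p^p=\sum_wD_w|a_w|^p.
\]
Let $\delta$ be the indicator profile of the identity string. Define
\begin{align}
(Kh)_w&=3^{-w}\sum_{j\le w}\binom wj2^jh_j,\label{eq:K}\\
\widetilde a(E)&=\frac1d\sum_{E'}(-1)^{n-|EE'|}a(E'),\label{eq:tilde}\\
\Phi_a(A)&=\sum_Ea(E)\,EAE.\notag
\end{align}
The map $K$ sends kernels to profiles, and $(Kh)_w$ is the mean of $h_j$ for $j\sim\mathrm{Bin}(w,2/3)$. Equation~\eqref{eq:tilde} is a form of the shadow transform of Rains \cite{rains1999}. It corresponds to the spin flip $\Theta(A)=Y^{\otimes n}A^{\top}Y^{\otimes n}$.

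For $z\in\{0,1\}^n$, let $x^z$ be obtained from $x$ by replacing $x_i$ with an orthogonal unit vector whenever $z_i=1$. Put
\[
A_{h,x}=\sum_zh(z)P_{x^z},\qquad g_h(x)=d\,\tr(O_0A_{h,x}).
\]
The \emph{kernel estimator} draws $u$ uniformly, observes $x\in\X_u$ and returns $1/d+g_h(x)$.

\begin{observation}
\label{obs:id}
For every kernel $h$, profile $a$, operator $A$ and product unit vector $x$:
\begin{enumerate}
\item[(a)] $3^{-n}\sum_{y\in\X}d\,\tr(AA_{h,y})P_y=\Phi_{Kh}(A)$.
\item[(b)] $\Phi_a(P_x)=A_{K^*a,x}$, so $d\langle x|\Phi_a(O_0)|x\rangle=g_{K^*a}(x)$.
\item[(c)] $\Phi_a\circ\Theta=\Phi_{\widetilde a}$, and $\widetilde{Kh}=Kh^{\mathrm{rev}}$ with $h^{\mathrm{rev}}_j=h_{n-j}$.
\item[(d)] $\|a\|_2\le(3/2)^{n/2}\|K^*a\|_2$.
\end{enumerate}
\end{observation}

\begin{proof}
Kernels and profiles are the symmetric tensors over the corresponding one-qubit spaces, so they are spanned by tensor powers. All the maps involved factor over qubits on tensor powers. It therefore suffices to take $n=1$, where
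\begin{gather*}
Kh=\Bigl(h_0,\frac{h_0+2h_1}3\Bigr),\qquad K^*a=(a_0+a_1,2a_1),\\
\widetilde a=\Bigl(\frac{3a_1-a_0}2,\frac{a_0+a_1}2\Bigr).
\end{gather*}
If $x$ has Bloch vector $\mathbf r$, then $2A_{h,x}=(h_0+h_1)I+(h_0-h_1)\mathbf r\cdot\sigma$. The map $\Phi_a$ multiplies $I$ by $a_0+3a_1$ and traceless matrices by $a_0-a_1$. For the left side of (a) these two multipliers are $2(h_0+h_1)$ and $\frac23(h_0-h_1)$. For $\Theta$ they are $1$ and $-1$. Substitution gives (a)--(c), where the second part of (b) uses that $\Phi_a$ is self-adjoint. Finally, $K^*K=\frac23\left(\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right)$ has smallest eigenvalue $2/3$, which gives (d).
\end{proof}

By (a), the kernel estimator has bias $\tr(\rho\,\Phi_{Kh-\delta}(O_0))$. Hence, for every $h$,
\begin{equation}
\eP(N)\le\|\Phi_{Kh-\delta}(O_0)\|+N^{-1/2}\max_{x\in\X}|g_h(x)|.
\label{eq:upper}
\end{equation}
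Part (b) will supply perturbations for the following two-point bound.

\begin{proposition}[Perturbations hidden from product vectors]
\label{prop:twopoint}
Let $\Delta$ be traceless and Hermitian with $\|\Delta\|_{\tr}\le1$. If $|d\langle x|\Delta|x\rangle|\le N^{-1/2}$ for every product unit vector $x$, then $\esep(N)\ge|\tr(O\Delta)|/8$.
\end{proposition}

\begin{proof}
Let $\Delta_\pm$ be the positive and negative parts of $\Delta$, and set $\rho_\pm=\Delta_\pm+(1-\tr\Delta_+)I/d$. These are states with $\rho_\pm\succeq I/(2d)$ and $\rho_+-\rho_-=\Delta$. A separable effect $S$ satisfies $|\tr(S\Delta)|\le\tr(S)/(d\sqrt N)$. For any separable POVM, the relative entropy of the two outcome laws is thus at most
\[
\chi^2=\sum_S\frac{\tr(S\Delta)^2}{\tr(S\rho_-)}\le\sum_S\frac{2\tr S}{dN}=\frac2N.
\]
By the chain rule, the laws $\mu_\pm$ of the full record have relative entropy at most $2$. The Bretagnolle--Huber inequality \cite[Lemma~2.6]{tsybakov} gives $\int\min(d\mu_+,d\mu_-)\ge e^{-2}/2$. For every record, the two squared errors sum to at least $\tr(O\Delta)^2/2$. One of the two mean-squared errors is therefore at least $\tr(O\Delta)^2/(8e^2)$, and $8e^2<64$.
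\end{proof}

\section{From Haar randomness to uniform bounds}
We now replace the target-dependent quantities above by norms on $\R^{n+1}$. The bias is governed by
\begin{equation}
\|a\|_\star=\max\bigl\{\|a\|_\infty,\ \|\widetilde a\|_\infty,\ d^{-1/2}\|a\|_2\bigr\}.
\label{eq:star}
\end{equation}
Write $\psi=\xi/\|\xi\|$, where $\xi$ is a standard complex Gaussian vector, so that $\E\xi\xi^\dagger=I$. We use three standard inequalities.

\begin{fact}
\label{fact:tools}
Let $p\ge2$.
\begin{enumerate}
\item[(a)] For Hermitian $A$, $\|\xi^\dagger A\xi-\tr A\|_{L^p}\le C(\sqrt p\|A\|_F+p\|A\|)$.
\item[(b)] Let $B_k$ be $d_1\times d_2$ matrices, and let $\sigma$ be the larger of the operator norms of their block row and their block column. Then $\Pr\{\|\sum_k\xi_kB_k\|\ge t\}\le(d_1+d_2)e^{-t^2/(2\sigma^2)}$. In particular, if $d_1,d_2\le d^2$, the $L^n$ norm of $\|\sum_k\xi_kB_k\|$ is at most $C\sqrt n\,\sigma$.
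\item[(c)] A polynomial $f$ of degree at most four in Gaussian variables satisfies $\|f\|_{L^p}\le p^2\|f\|_{L^2}$.
\end{enumerate}
\end{fact}

Part (a) is Bernstein's inequality \cite[Sec.~2.8]{vershynin} in an eigenbasis of $A$. Part (b) is \cite[Thm.~4.1.1]{tropp} applied to the matrices $B_k/\sqrt2$ and $iB_k/\sqrt2$. Part (c) is Gaussian hypercontractivity \cite[Ch.~5]{janson}.

\begin{proposition}[Uniform bounds for a generic target]
\label{prop:typical}
For almost all targets, the following hold simultaneously for all kernels $h$ and profiles $a$:
\begin{align}
\max_{x\in\X}|g_h(x)|&\le C(\sqrt n\|h\|_2+n\|h\|_\infty),\label{eq:T1}\\
\sup_{x\ \mathrm{product}}|g_h(x)|&\le C(\sqrt L\|h\|_2+L\|h\|_\infty),\label{eq:T2}\\
\max_{E\ne I}|\tr(OE)|&\le C\sqrt{n/d},\label{eq:T3}\\
\|\Phi_a(O_0)\|&\le Cn\|a\|_\star,\label{eq:T4}\\
|\tr(O\Phi_a(O_0))-a_0|&\le(3/4)^n\|a\|_2.\label{eq:T5}
\end{align}
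\end{proposition}

\begin{proof}
We make three preliminary remarks. First, $\|\xi\|$ is independent of $\psi$, so
\begin{equation}
dO_0=\E[\xi\xi^\dagger-I\mid\psi].
\label{eq:jensen}
\end{equation}
By Jensen's inequality, the bound in Fact~\ref{fact:tools}(a) also holds for $d\tr(O_0A)$. Second, by Markov's inequality, any $e^{\bigO(p)}$ random variables are simultaneously at most $C$ times their $L^p$ norms, except with probability $e^{-p}$. Third, the unit ball of any norm on $\R^{n+1}$ has a $\frac12$-net of size at most $5^{n+1}$. The maximum of a seminorm over the ball is at most twice its maximum over the net.

\emph{Scalar bounds.} We have $\|A_{h,x}\|_F=\|h\|_2$ and $\|A_{h,x}\|=\|h\|_\infty$. Take $p=n$ and a net for the norm $\sqrt p\|h\|_2+p\|h\|_\infty$. A union bound over the net and over $\X$ gives Eq.~\eqref{eq:T1}. Taking $A=E$ gives Eq.~\eqref{eq:T3}.

The function $g_h(x)$ is affine in each of the $n$ Bloch vectors of $x$. The gradient of an affine function is bounded by its largest absolute value on the unit sphere. Moving one Bloch vector by at most $1/(2n)$ therefore changes $g_h$ by at most $\sup|g_h|/(2n)$. Hence $\sup|g_h|$ is at most twice the maximum over a product of $1/(2n)$-nets, which has at most $(5n)^{3n}=e^{\bigO(L)}$ points. The previous argument with $p=L$ gives Eq.~\eqref{eq:T2}.

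\emph{Operator bound.} Let $\xi'$ be an independent copy of $\xi$. The vectors $\zeta=(\xi+\xi')/\sqrt2$ and $\eta=(\xi-\xi')/\sqrt2$ are independent standard Gaussians, and
\[
\xi\xi^\dagger-I=\E_{\xi'}[\xi\xi^\dagger-\xi'\xi'^\dagger]=\E_{\xi'}[\zeta\eta^\dagger+\eta\zeta^\dagger].
\]
By Eq.~\eqref{eq:jensen}, the $L^n$ norm of $d\|\Phi_a(O_0)\|$ is at most twice that of $\|\sum_{i,j}\zeta_i\bar\eta_jB_{ij}\|$, where $B_{ij}=\Phi_a(|i\rangle\langle j|)$. Apply Fact~\ref{fact:tools}(b) in $\zeta$, and then in $\eta$ to the resulting block row and block column. This bounds the $L^n$ norm by $Cn$ times the largest norm of four block matrices: the row of all $B_{ij}$, the column of all $B_{ij}$, and the arrays $[B_{ij}]_{i,j}$ and $[B_{ji}]_{i,j}$.

The first two have norm $\sqrt d\|a\|_2$, because $B_{ij}^\dagger=B_{ji}$ and
\[
\sum_{i,j}B_{ij}B_{ij}^\dagger=\sum_{E,E'}a(E)a(E')\tr(EE')EE'=d\|a\|_2^2I.
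\]
The third is the Choi matrix of $\Phi_a$, whose eigenvalues are $d\,a(E)$. By Observation~\ref{obs:id}(c), the fourth is the Choi matrix of
\[
A\mapsto\Phi_a(A^\top)=\Phi_{\widetilde a}(Y^{\otimes n}AY^{\otimes n}),
\]
whose eigenvalues are $d\,\widetilde a(E)$. The largest of the four norms is thus $d\|a\|_\star$. A net for $\|\cdot\|_\star$ gives Eq.~\eqref{eq:T4}.

\emph{Overlap bound.} Put $c_E=\tr(OE)$ and $S_w=\sum_{|E|=w}(c_E^2-1/d)$. Then
\begin{equation}
\tr(O\Phi_a(O_0))-a_0=-\frac{a_0}d+\sum_{w\ge1}a_wS_w.
\label{eq:overlap}
\end{equation}
For distinct nonidentity strings $E,E'$, the Haar moment formula gives $\E c_E^2=1/(d+1)$, $\E c_E^4\le3/d^2$ and
\[
\E c_E^2c_{E'}^2=\frac{d^2+4d\pm2d}{d(d+1)(d+2)(d+3)}.
\]
In the numerator only one double transposition and the six four-cycles contribute. It follows that $\E[(c_E^2-1/d)(c_{E'}^2-1/d)]=\bigO(d^{-3})$, and therefore
\[
\E\sum_{w\ge1}\frac{S_w^2}{D_w}\le\frac{Cn}{d^2}+\frac C{d^3}\sum_wD_w\le\frac Cd.
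\]
This random sum is at most $\frac14(9/16)^n$ except with probability $C(8/9)^n$. Cauchy--Schwarz in Eq.~\eqref{eq:overlap} then gives Eq.~\eqref{eq:T5}.
\end{proof}

The factor $n$ in Eq.~\eqref{eq:T4} matters at moderate precision. It can be removed for kernels supported on small weights.

\begin{proposition}[Bias of short kernels]
\label{prop:short}
There is an absolute constant $c_0\in(0,1/20)$ with the following property. For almost all targets, every kernel with $h_j=0$ for $j>c_0n$ satisfies
\[
\|\Phi_{Kh-\delta}(O_0)\|\le3\max_{w\le n/20}|(Kh-\delta)_w|+e^{-n/40}\|h\|_\infty.
\]
\end{proposition}

\begin{proof}
Let $\mathcal W$ be the set of strings of weight at most $n/20$. Then $|\mathcal W|\le64^{n/20}(1+3/64)^n\le2^{0.4n}$. Split $Kh-\delta=a'+a''$, with $a'$ supported on $\mathcal W$ and $a''$ on its complement.

By Eq.~\eqref{eq:T3}, the Gram matrix of $\{E\psi\}_{E\in\mathcal W}$ has norm at most $1+C|\mathcal W|\sqrt{n/d}\le2$. Hence $\sum_{E\in\mathcal W}EOE\preceq2I$, and
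\[
\|\Phi_{a'}(O_0)\|\le(2+|\mathcal W|/d)\|a'\|_\infty\le3\|a'\|_\infty.
\]

Choose $c_0$ so small that $J=\sum_{j\le c_0n}\binom nj2^j\le e^{n/50}$. Equation~\eqref{eq:K} gives $|(Kh)_w|\le3^{-w}J\|h\|_\infty$, so
\begin{align*}
\|a''\|_\infty&\le3^{-n/20}J\|h\|_\infty,\\
d^{-1/2}\|a''\|_2&\le(2/3)^{n/2}J\|h\|_\infty.
\end{align*}
Next write $a''=Kh-\mathbf 1_{\mathcal W}Kh$. Observation~\ref{obs:id}(c) and Eq.~\eqref{eq:tilde} give
\begin{align*}
\|\widetilde{a''}\|_\infty&\le\|Kh^{\mathrm{rev}}\|_\infty+d^{-1}|\mathcal W|\,\|h\|_\infty\\
&\le\bigl((2/3)^nJ+2^{-0.6n}\bigr)\|h\|_\infty.
\end{align*}
Here we used $\Pr\{\mathrm{Bin}(w,2/3)\ge n-c_0n\}\le(2/3)^nJ$, which holds for $w=n$ and hence for all $w\le n$. Thus $\|a''\|_\star\le2\cdot3^{-n/20}e^{n/50}\|h\|_\infty$. Since $\frac{\log3}{20}-\frac1{50}>\frac1{40}$, Eq.~\eqref{eq:T4} completes the proof.
\end{proof}

\section{Minimax value and reduced convex program}
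We first evaluate the spectral formula of Cha and Lee.

\begin{theorem}[Value of the spectral minimax problem]
\label{thm:value}
For almost all targets,
\begin{equation}
\Gamma^\star(O)=\bigl(1+\bigO(0.92^n)\bigr)(5/4)^n,
\label{eq:value}
\end{equation}
and the worst-case variance of uniform Pauli shadows obeys the same estimate. Moreover,
\begin{equation}
\Gamma_{\mathrm{sep}}(O)\ge\frac{c\,(5/4)^n}{n\log n}.
\label{eq:valuesep}
\end{equation}
\end{theorem}

\begin{proof}
Let $h^\circ_j=(-1/2)^j$, so that $Kh^\circ=\delta$ and $\|h^\circ\|_2^2=V$. Abbreviate $g=g_{h^\circ}$ and
\[
A_x=A_{h^\circ,x}=d^{-1}\textstyle\bigotimes_i(3P_{x_i}-I).
\]
Since $\tr A_x=1/d$, the output $1/d+g(x)=d\tr(OA_x)$ is the unbiased shadow estimator of \cite{huang2020}.

Put $G_x=\xi^\dagger A_x\xi-1/d$ and $\kappa=d/\|\xi\|^2$. Then $g(x)-\kappa G_x$ does not depend on $x$. By Chebyshev's inequality, $\kappa=1+\bigO(0.9^n)$ except with probability $e^{-cn}$. The other events used below also fail with probability at most $e^{-cn}$.

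\emph{Upper bound.} For every $\rho$, the variance of $g$ is at most $\kappa^2\|\M\|$, where $\M=3^{-n}\sum_{x\in\X}G_x^2P_x$. Since $\tr A_x^2=V$, Wick's formula \cite[Ch.~3]{janson} gives
\begin{equation}
G_x^2=V+2(\xi^\dagger A_x^2\xi-V)+H_x,
\label{eq:wick}
\end{equation}
where $H_x$ is the fully Wick-ordered form of $(\xi^\dagger A_x\xi)^2$. In $\E H_xH_y$ only the four pairings that join the two factors contribute, so
\[
\E H_xH_y=2(\tr A_xA_y)^2+2\tr\bigl((A_xA_y)^2\bigr).
\]
For one qubit and fixed $x$, one vector $y$ equals $x$, one is orthogonal to it, and four have $\tr(P_xP_y)=1/2$. The pair $(\tr A_xA_y,\tr((A_xA_y)^2))$ equals $(\frac54,\frac{17}{16})$ in the first case and $(\frac18,-\frac{31}{64})$ in the last. Factoring over qubits,
\begin{align*}
&\E\Bigl\|3^{-n}\sum_xH_xP_x\Bigr\|_F^2=9^{-n}\sum_{x,y}\tr(P_xP_y)\,\E H_xH_y\\
&\quad=2\Bigl[\tfrac23\bigl(\tfrac{25}{16}+\tfrac2{64}\bigr)\Bigr]^n+2\Bigl[\tfrac23\bigl(\tfrac{17}{16}-\tfrac{62}{64}\bigr)\Bigr]^n\\
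&\quad\le4(17/16)^n=4\cdot0.68^nV^2.
\end{align*}
By Markov's inequality, this Frobenius norm is at most $0.92^nV$. Also $\|A_x^2\|_F^2=0.68^nV^2$. By Fact~\ref{fact:tools}(a) with $p=n$, the middle term of Eq.~\eqref{eq:wick} is at most $Cn\,0.68^{n/2}V$ in absolute value for all $x\in\X$. As $3^{-n}\sum_xP_x=I$, we obtain $\kappa^2\|\M\|\le(1+\bigO(0.92^n))V$.

\emph{Lower bounds.} The profile $b_w=(5/4)^{n-w}(-1/4)^w$ satisfies $K^*b=h^\circ$, $b_0=V$ and $\|b\|_2^2=(7/4)^n$. Set $\Delta=\Phi_b(O_0)$. Observation~\ref{obs:id}(b) and Eq.~\eqref{eq:T5} give
\[
d\langle x|\Delta|x\rangle=g(x),\qquad\tr(O\Delta)\ge V-1.
\]
Run any unbiased one-shot protocol of finite variance on the state $I/d$. When the observed effect is $S$, put $R=d\tr(S\Delta)/\tr S$. Then $\E R=\tr\Delta=0$. Unbiasedness says that $\sum_S\widehat F(S)S$, averaged over the seed, equals $O$. Hence $\E[\widehat FR]=\tr(O\Delta)$, and Cauchy--Schwarz gives
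\begin{equation}
\Var_{I/d}(\widehat F)\ge(V-1)^2/\E R^2.
\label{eq:cr}
\end{equation}
For a separable effect, $R$ is an average of values of $g$. So $|R|\le C\sqrt{LV}$ by Eq.~\eqref{eq:T2}, which proves Eq.~\eqref{eq:valuesep}.

For Pauli settings, $R=g(x)$, and $g$ has mean zero on each $\X_u$. Whatever the sampling law, we thus have
\[
\E R^2\le\kappa^2\max_uv_u,\qquad v_u=\frac1d\sum_{x\in\X_u}G_x^2.
\]
Fix $u$. The variables $\omega_x=|\langle x|\xi\rangle|^2-1$, $x\in\X_u$, are independent, with mean $0$, variance $1$ and fourth moment $9$. Since $G_x=\sum_zh^\circ(z)\omega_{x^z}$,
\[
v_u=\omega^\top Q\omega,\qquad Q=\frac1d\begin{pmatrix}5/4&-1\\-1&5/4\end{pmatrix}^{\otimes n}.
\]
Therefore $\E v_u=\tr Q=V$ and $\Var v_u\le8\|Q\|_F^2=8\cdot0.82^nV^2$. Fact~\ref{fact:tools}(c) with $p=n$ and a union bound over the $3^n$ settings give
\[
\max_uv_u\le(1+Cn^2\,0.82^{n/2})V\le(1+0.92^n)V.
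\]
Substituting in Eq.~\eqref{eq:cr} completes the proof of Eq.~\eqref{eq:value}.
\end{proof}

For a generic target, solving the SDP thus gains a vanishing fraction over plain shadows. Much larger gains come from allowing bias. For real $N>0$, define
\begin{align}
r_n(N)&=\min_h\bigl\{\|Kh-\delta\|_\star+N^{-1/2}\|h\|_2\bigr\},\label{eq:r}\\
r_n^0(N)&=\min_h\bigl\{\|Kh-\delta\|_\infty+N^{-1/2}\|h\|_2\bigr\}.\label{eq:r0}
\end{align}
Both are convex programs in $h_0,\ldots,h_n$, and neither involves the target.

\begin{theorem}[Minimax error at every shot budget]
\label{thm:budget}
For almost all targets and all integers $N\ge1$,
\begin{equation}
\frac{c\,r_n(N)}{n\log n}\le\esep(N)\le\eP(N)\le Cn\,r_n(N).
\label{eq:budget}
\end{equation}
If $N\le e^{c_0n}$, then also
\begin{equation}
c\,r_n^0(L^2N)\le\esep(N)\le\eP(N)\le C\,r_n^0(N/n^2).
\label{eq:budget0}
\end{equation}
\end{theorem}

\begin{proof}
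\emph{Upper bounds.} By Eq.~\eqref{eq:T1}, $\max_\X|g_h|\le Cn\|h\|_2$. Inserting this and Eq.~\eqref{eq:T4} into Eq.~\eqref{eq:upper} proves the upper bound in Eq.~\eqref{eq:budget}.

Now let $N\le e^{c_0n}$, and let $h$ attain $r=r_n^0(N/n^2)$. Then $\|h\|_2\le r\sqrt N/n$. Obtain $h'$ by setting $h_j=0$ for $j>c_0n$. For $c_0n<j\le n/20$ we have $\binom nj\ge20^j\ge N$, so $|h_j|\le r$. Since $(Kh)_w$ is an average of $h_0,\ldots,h_w$, it follows that $|(Kh'-\delta)_w|\le2r$ for $w\le n/20$. Also $e^{-n/40}\|h'\|_\infty\le r$, because $c_0<1/20$. Proposition~\ref{prop:short} bounds the first term of Eq.~\eqref{eq:upper} for $h'$ by $7r$. The second term is at most $Cn\|h\|_2/\sqrt N\le Cr$.

\emph{Duality.} Let $\mathcal B$ be the unit ball of the norm dual to $\|\cdot\|_\star$, so that $\|Kh-\delta\|_\star=\max_{b\in\mathcal B}\langle b,\delta-Kh\rangle$. As $\mathcal B$ is compact and convex, Sion's theorem \cite{sion} lets us minimize over $h$ first. This yields
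\begin{equation}
r_n(N)=\max\bigl\{b_0:\ b\in\mathcal B,\ \|K^*b\|_2\le N^{-1/2}\bigr\}.
\label{eq:dual}
\end{equation}
The same formula holds for $r_n^0(N)$ with $\mathcal B$ replaced by $\mathcal B_1=\{b:\|b\|_1\le1\}$. The map $a\mapsto\widetilde a$ is self-adjoint, so $\mathcal B$ is the convex hull of
\[
\mathcal B_1,\qquad\{\widetilde b:b\in\mathcal B_1\},\qquad\{b:\|b\|_2\le d^{-1/2}\}.
\]

On the first set, $\|\Phi_b(O_0)\|_{\tr}\le2$ by the triangle inequality. The same bound holds on the second set, because $\Phi_{\widetilde b}=\Phi_b\circ\Theta$ and $\Theta$ preserves the trace norm. For the third, write $\Phi_b(E)=f(E)E$. Parseval's identity gives $\sum_Ef(E)^2=d^2\|b\|_2^2\le d$, and Eq.~\eqref{eq:T3} gives
\[
\|\Phi_b(O_0)\|_{\tr}^2\le d\|\Phi_b(O_0)\|_F^2=\sum_{E\ne I}f(E)^2c_E^2\le Cn.
\]
Thus $\|\Phi_b(O_0)\|_{\tr}\le C\sqrt n$ on all of $\mathcal B$.

\emph{Lower bounds.} Let $b$ be a maximizer of either dual program at a budget $N'\ge1$, and put $\Delta=\Phi_b(O_0)$. This operator is traceless and Hermitian. The profile $\delta/\sqrt{N'}$ is feasible, so $b_0\ge1/\sqrt{N'}\ge\|K^*b\|_2$. Observation~\ref{obs:id}(d) then gives $\|b\|_2\le(3/2)^{n/2}b_0$. Since $\frac34\sqrt{3/2}<1$, Eq.~\eqref{eq:T5} implies
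\[
\tr(O\Delta)\ge b_0/2.
\]
By Observation~\ref{obs:id}(b) and Eq.~\eqref{eq:T2}, every product unit vector satisfies
\[
|d\langle x|\Delta|x\rangle|\le CL\|K^*b\|_2\le CL/\sqrt{N'}.
\]
For $r_n$, take $N'=N$ and apply Proposition~\ref{prop:twopoint} to $\Delta/(CL)$. For $r_n^0$, take $N'=L^2N$ and apply it to $\Delta/C$. These give the lower bounds in Eqs.~\eqref{eq:budget} and \eqref{eq:budget0}.
\end{proof}

Algorithm~\ref{alg:kernel} attains the upper bound in Eq.~\eqref{eq:budget}. Using the truncated kernel $h'$ in its first step attains the one in Eq.~\eqref{eq:budget0}.

\begin{algorithm}
\caption{Kernel Fidelity Estimation}
\label{alg:kernel}
\begin{algorithmic}[1]
\REQUIRE Target vector $\psi$, shot budget $N$
\STATE Offline, compute a minimizer $h$ of Eq.~\eqref{eq:r}.
\FOR{$k=1$ to $N$}
\STATE Measure a fresh copy in a uniformly random Pauli setting, and call the outcome $x^{(k)}$.
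\ENDFOR
\STATE Output $\widehat F=1/d+N^{-1}\sum_kg_h(x^{(k)})$.
\end{algorithmic}
\end{algorithm}

\begin{remark}[Size of the reduced program]
The offline step is a second-order cone program with $\bigO(n)$ variables and constraints, and one solution serves almost all targets. Evaluating $g_h(x)$ takes $\bigO(n2^n)$ arithmetic operations, by rotating the amplitude vector of $\psi$ into the measured basis.
\end{remark}

\section{Copy complexity results}
Let $\Nsep(\eps)$ and $\NP(\eps)$ be the least $N\ge1$ with $\esep(N)\le\eps$ and $\eP(N)\le\eps$, respectively. We evaluate them with generating functions. Write $\|f\|_W$ for the sum of the absolute values of the Taylor coefficients of $f(t)$. This norm is submultiplicative. Associate with a profile $b$ the polynomial $\varphi(t)=\sum_wD_wb_wt^w$, so that $\varphi(0)=b_0$ and $\|\varphi\|_W=\|b\|_1$. With $y=(3t-1)/2$, the map $K$ sends $(y^j)_j$ to $(t^w)_w$. Hence
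\begin{equation}
\varphi(t)=\sum_j\binom nj(K^*b)_j\,y^j,\qquad\|y\|_W=2.
\label{eq:gen}
\end{equation}
For an integer $m\ge1$, set
\[
\eps_m=\frac{3^{-m}}{\sqrt m},\qquad\Lambda_m=\binom nm\Bigl(\frac{16}9\Bigr)^m,\qquad\nu_m=\frac{m^{3/2}}{\sqrt n}.
\]

\begin{proposition}[Evaluation of the reduced program]
\label{prop:eval}
Let $1\le m\le n/40$. If $N\le\Lambda_me^{-C\nu_m}$, then $r_n^0(N)\ge c\,\eps_m$. If $N\ge n\Lambda_me^{C\nu_m}$, then $r_n^0(N)\le C\eps_m$.
\end{proposition}

\begin{proof}
Both directions use the Blaschke factor
\[
B(t)=\frac{1-3t}{3-t}=-\frac{3y}{4-y}.
\]
On the unit circle, $|B|=1$ and $|B'|\le2$.

\emph{A dual solution.} By Parseval's identity, the coefficients $f_k$ of $B^m$ satisfy $\sum_k(1+k^2/m^2)f_k^2\le5$. Cauchy--Schwarz gives $\|B^m\|_W\le C\sqrt m$. Expand
\[
B^m=\Bigl(-\frac{3y}4\Bigr)^m\sum_{i\ge0}\binom{m+i-1}i\Bigl(\frac y4\Bigr)^i.
\]
Let $\varphi$ be the part with $i\le9m$, which has degree $10m\le n$, and let $b$ be its profile. Using $2^{-i}\le(2/3)^{9m}(3/4)^i$ for $i>9m$, we find
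\[
\|B^m-\varphi\|_W\le(3/2)^m(2/3)^{9m}4^m\le6^{-m}.
\]
Therefore $b_0\ge3^{-m}/2$ and $\|b\|_1\le C\sqrt m$.

Put $\tau^2=10m/(n-10m)\le1$. Then $\binom n{m+i}\ge\binom nm\tau^{-2i}$ for $i\le9m$. By Eq.~\eqref{eq:gen},
\begin{align*}
\|K^*b\|_2&\le\Bigl(\frac34\Bigr)^m\sum_{i\le9m}\binom{m+i-1}i4^{-i}\binom n{m+i}^{-1/2}\\
&\le\Lambda_m^{-1/2}(1-\tau/4)^{-m}=\Lambda_m^{-1/2}e^{\bigO(\nu_m)}.
\end{align*}
For $N\le\Lambda_me^{-C\nu_m}$, the profile $b/(C\sqrt m)$ is thus feasible for the dual of $r_n^0(N)$. This proves the first claim.

\emph{A primal solution.} Define
\[
T(s)=\sum_iT_is^i=\frac{(s-1)(2s+1)}9\Bigl(\frac{1-4s}9\Bigr)^m.
\]
Since $T(-2)=1$, the quotient $(1-T(s))/(1+s/2)$ is a polynomial $\sum_jh_js^j$ of degree $m+1$. Its coefficients are
\[
h_j=\sum_{i>j}T_i(-2)^{i-j}.
\]
Now put $\tau^2=(m+1)/(n-m-1)$, so that $\tau\le1/4$. For $j\le m+1$ we have $\binom nj\le\binom n{m+1}\tau^{2(m+1-j)}$. Hence
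\begin{align*}
\binom n{m+1}^{-1/2}\|h\|_2&\le\sum_i|T_i|\sum_{j<i}2^{i-j}\tau^{m+1-j}\\
&\le4\tau^{m+2}\sum_i|T_i|\tau^{-i}\le4\Bigl(\frac{4+\tau}9\Bigr)^m.
\end{align*}
As $\binom n{m+1}\le\frac nm\binom nm$, this gives $\|h\|_2^2\le16n\Lambda_me^{\bigO(\nu_m)}\eps_m^2$. So $N^{-1/2}\|h\|_2\le4\eps_m$ in the stated range of $N$.

It remains to bound the bias term. Extend Eq.~\eqref{eq:K} to all $w\ge0$ and put $s=2t/(3-t)$. The binomial series gives $\sum_w(Kh)_wt^w=(1+s/2)\sum_jh_js^j=1-T(s)$, that is,
\[
\sum_w(Kh-\delta)_wt^w=3^{-m}\,\frac{1-t^2}{(3-t)^2}\,B(t)^m.
\]
We show that all these coefficients are $\bigO(\eps_m)$. The use of the factor $1-t^2$ for this purpose is due to Szehr and Zarouf \cite{szehr2021}.

Write $B(e^{i\theta})=e^{i\vartheta(\theta)}$. Then $\vartheta'=8/(10-6\cos\theta)$, so $|\vartheta''|\ge c|\sin\theta|$. Van der Corput's lemma \cite[Ch.~VIII, \S1]{stein} states that $|\int e^{i\phi}f|\le C\lambda^{-1/2}(\sup|f|+\int|f'|)$ on any interval where $|\phi''|\ge\lambda$. Take $\phi=m\vartheta-w\theta$ and $f=(1-t^2)/(3-t)^2$ with $t=e^{i\theta}$. For $l\ge1$, consider the four intervals on which the distance from $\theta$ to $\pi\mathbb Z$ lies between $2^{-l-1}\pi$ and $2^{-l}\pi$. On each, $|\phi''|\ge cm2^{-l}$ and $\sup|f|+\int|f'|\le C2^{-l}$. Their contribution is $\bigO(m^{-1/2}2^{-l/2})$. Summing over $l$ gives $\|Kh-\delta\|_\infty\le C\eps_m$.
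\end{proof}

\begin{theorem}[Copy complexity]
\label{thm:copies}
The following hold for almost all targets, with absolute implied constants.
\begin{enumerate}
\item[(a)] Let $e^{-cn}\le\eps\le1/4$, and let $m$ be the least positive integer with $3^m\sqrt m\ge1/\eps$. Then both $\Nsep(\eps)$ and $\NP(\eps)$ are of the form
\[
\binom nm\Bigl(\frac{16}9\Bigr)^m\exp\Bigl(\pm\bigO\Bigl(\log n+\frac{m^{3/2}}{\sqrt n}\Bigr)\Bigr).
\]
\item[(b)] If $0<\eps\le(3/4)^n$, then
\[
\frac{c\,(5/4)^n}{\eps^2\,n\log n}\le\Nsep(\eps)\le\NP(\eps)\le\frac{2\,(5/4)^n}{\eps^2}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(a) We have $m\ge2$ and $\eps_m\le\eps<\eps_{m-1}$. Let $m_0$ be a large absolute integer and put $m_\pm=m\pm m_0$. Take
\[
N=\bigl\lceil n^3\Lambda_{m_+}e^{C\nu_{m_+}}\bigr\rceil.
\]
If the constant $c$ in the hypothesis is small enough, then $m_+\le n/40$ and $N\le e^{c_0n}$. Equation~\eqref{eq:budget0} and Proposition~\ref{prop:eval} give $\eP(N)\le C\eps_{m_+}\le C3^{-m_0}\eps\le\eps$.

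If $m>m_0$, the same two results show that every $N\le L^{-2}\Lambda_{m_-}e^{-C\nu_{m_-}}$ has $\esep(N)\ge c\,\eps_{m_-}\ge c\,3^{m_0-1}\eps>\eps$. The ratios $\Lambda_{m_\pm}/\Lambda_m$ lie between $n^{-C}$ and $n^C$, and $\nu_{m_\pm}=\bigO(\nu_m)$, so both bounds have the stated form. If $m\le m_0$, then $\Lambda_m\le n^C$, and the lower bound follows from $\Nsep\ge1$.

(b) The upper bound follows by averaging the shadow estimator of Theorem~\ref{thm:value}. For the lower bound, let $k=\lceil n/5\rceil$. Put $\beta_j=(-1/2)^j$ for $j\le k$ and $\beta_j=0$ otherwise, and let $b$ solve $K^*b=\beta$. By Eq.~\eqref{eq:gen},
\[
b_0=\sum_{j\le k}\binom nj4^{-j}=\|\beta\|_2^2,\qquad\|b\|_1\le\sum_{j\le k}\binom nj\le4^kb_0.
\]
Also $b_0=V\Pr\{\mathrm{Bin}(n,1/5)\le k\}\ge V/2$. Set $\Delta=\Phi_b(O_0)$. Observation~\ref{obs:id}(b),(d) and Eqs.~\eqref{eq:T2} and \eqref{eq:T5} give
\begin{gather*}
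\tr(O\Delta)\ge b_0/2,\qquad\|\Delta\|_{\tr}\le2\cdot4^kb_0,\\
\sup_{x\ \mathrm{product}}|d\langle x|\Delta|x\rangle|\le C\sqrt{Lb_0}.
\end{gather*}
Divide $\Delta$ by $\max\{2\cdot4^kb_0,\,C\sqrt{Lb_0N}\}$ and apply Proposition~\ref{prop:twopoint}. For every $N$, this yields
\[
\esep(N)\ge c\min\bigl\{4^{-n/5},\sqrt{V/(LN)}\bigr\}.
\]
Since $4^{-1/5}>3/4$, the claim follows.
\end{proof}

\begin{corollary}[Inverse-polynomial precision]
Fix $\gamma>0$. For almost all targets, $\Nsep(n^{-\gamma})$ and $\NP(n^{-\gamma})$ both equal $n^{(\gamma+o(1))\log_3n}$. In particular, no separable protocol estimates the fidelity with a generic target from $\mathrm{poly}(n,1/\eps)$ copies.
\end{corollary}

\begin{proof}
In Theorem~\ref{thm:copies}(a), $m=(\gamma+o(1))\log_3n$ and $\log\binom nm=(1+o(1))m\log n$.
\end{proof}

\begin{remark}[Comparison at fixed precision]
For fixed $\eps$, Theorem~\ref{thm:copies}(a) gives $n^{m+\bigO(1)}$ copies. This agrees with the growth of the exponent found in \cite{caobai}, whose result is more precise within its own model. Our bound shows that feedback within a copy changes the exponent by at most an absolute constant, however small $\eps$ is.
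\end{remark}

\section{Conclusion}
For generic targets, the spectral minimax program of Cha and Lee has value asymptotic to $(5/4)^n$. At errors below $(3/4)^n$, this value governs every separable protocol up to a factor $\bigO(n\log n)$ in the number of copies. At errors $e^{-o(n)}$, biased kernel estimators need exponentially fewer copies than the SDP estimator. A single program in $n+1$ variables describes both regimes and the range between them.

The results are asymptotic, so the SDP remains the exact benchmark for unbiased Pauli designs at small $n$ and for structured targets. We have not closed the polynomial gaps in Theorems~\ref{thm:budget} and \ref{thm:copies}, or decided whether separable measurements can gain the full factor $n\log n$ allowed by Eq.~\eqref{eq:valuesep}. For errors between $(3/4)^n$ and $e^{-cn}$, Theorem~\ref{thm:budget} applies, but we do not have a closed form for $r_n$.

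\end{document}
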